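\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{pgfplots}
\pgfplotsset{compat=1.17}
\usepackage[colorlinks=true,allcolors=teal]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\title{Online Cut-and-Choose with Predictions:\\ The Exact Accuracy Needed for Approximate EFX\\ between Two Additive Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the online allocation of indivisible goods to two agents with additive, normalized, and possibly different valuations. A deterministic algorithm is given a prediction of each valuation, together with a bound $D$ on its total variation distance from the truth. It must end with an allocation that is $a$-approximately \emph{envy-free up to any good} ($a$-EFX). Melissourgos and Protopapas introduced this model and asked how large $D$ can be. Their bounds leave a gap for $a>1/2$, and they give no impossibility result for $a\le 1/2$.

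We answer the question for every $a\in(0,1]$: an $a$-EFX allocation can be guaranteed if and only if
\[
D\le \frac{1-a}{2(1+a+a/q)},\qquad\text{where } q=\lfloor 1/a\rfloor+1 .
\]
This threshold jumps at each of $a=1/2,1/3,1/4,\dots$. The impossibility result uses $q+2$ goods and one prediction common to both agents. The matching algorithm looks at the true values of only one agent, and is guided by a weighted majority game that the predictions define on the goods.
\end{abstract}

\section{Introduction}

An allocation is \emph{envy-free} if no agent prefers the bundle of another agent to her own. With indivisible goods this may be impossible, and a standard relaxation is \emph{envy-freeness up to any good (EFX)}~\cite{CKM19,GMT14}, under which envy must vanish when any one good is dropped from the envied bundle. In the approximate version, $a$-EFX, an agent asks only for an $a$ fraction of the value of the reduced bundle~\cite{PR20}. For two agents the offline problem is solved by cut-and-choose: one agent splits the goods so that either part is acceptable to her, and the other picks the part she prefers~\cite{PR20}.

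This protocol is unavailable when goods arrive one by one and must be handed out on arrival, as with perishable donations shared by two charities. The cutter does not know the future values, and the chooser cannot wait for the cut to be completed. Indeed, even when the total values are known, no online algorithm guarantees $a$-EFX to two additive agents for any $a>0$~\cite{MP25,NPT26}.

Melissourgos and Protopapas~\cite{MP25} therefore supply the algorithm with \emph{predictions}. Each agent has a predicted value for every arrival, and her predicted and true values both sum to $1$. The two vectors are promised to be within total variation distance $D$. The number $D$ is the \emph{error}, and $1-D$ is the \emph{accuracy}. For two agents with additive valuations, they show that following an EFX allocation of the predicted values yields $a$-EFX when $D\le\frac{1-a}{3(1+a)}$ \cite[Corollary~6]{MP25}. They also show that, for $a>1/2$, no algorithm succeeds when $D>\frac{1-a}{\min\{6a,4\}}$ \cite[Theorem~9]{MP25}. They ask for this gap to be closed, and whether factors below $1/2$ require an accuracy bounded away from zero.

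\subsection{Our results}

We settle both questions. For $a\in(0,1]$, let
\begin{equation}\label{eq:threshold}
q:=\left\lfloor \frac1a\right\rfloor+1
\qquad\text{and}\qquad
D^*(a):=\frac{1-a}{2(1+a+a/q)} .
\end{equation}

\begin{theorem}\label{thm:main}
Let $a\in(0,1]$ and $D\ge0$, and consider two agents with additive, normalized valuations. There is a deterministic online algorithm that outputs an $a$-EFX allocation whenever both predictions have error at most $D$ if and only if $D\le D^*(a)$.
\end{theorem}

Figure~\ref{fig:main} compares the threshold with the earlier bounds. For $a>1/2$ it equals $\frac{1-a}{2+3a}$, so the impossibility result of~\cite{MP25} is tight only at $a=2/3$ and $a=1$. As $a\to0$ the threshold increases to $1/2$, so some positive factor can be guaranteed exactly when the accuracy exceeds $50\%$. The threshold is discontinuous at $a=1/k$ for every integer $k\ge2$. Hence there are infinitely many ranges of accuracy within which better predictions do not improve the guarantee. For example, the best factor is exactly $1/2$ for every $D\in[1/7,3/20]$.

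In Section~\ref{sec:lower} we prove the impossibility result (Theorem~\ref{thm:lower}). As in~\cite{MP25}, small goods arrive first, and the adversary moves value to or from a later good. The new feature is a run of $q$ goods on which the two agents disagree. The jumps arise because the length of this run is an integer. We also observe that three or more agents cannot tolerate any positive error (Proposition~\ref{prop:three}), which corrects a statement of~\cite{MP25}. Thus, for unrestricted additive valuations, only the case of two agents has a non-trivial threshold.

In Section~\ref{sec:upper} we give the matching algorithm (Theorem~\ref{thm:upper}), an online form of cut-and-choose. The chooser always receives a bundle that her \emph{prediction} weakly prefers. Her true values are never consulted, and her error may be as large as $\frac{1-a}{2(1+a)}$. The cutter adapts the cut to her true values. We show that either a fixed cut is good enough, or the two predictions rank every set against its complement in the same way, with a definite margin for the cutter. In the latter case the preferred sets form a weighted majority game, and the size of its minimal winning sets determines how to cut.

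The algorithm also improves the main positive result of~\cite{MP25}. That result assumes \emph{identical} valuations and tolerates error $\frac{(4+a-a^2)(1-a)}{(2+a)(5-a)(1+a)}$ for $a>\frac{\sqrt5-1}{2}$ \cite[Theorem~14]{MP25}. For $a<1$ this is strictly less than $\frac{1-a}{2+3a}$, which we achieve without that assumption.

\begin{figure}[t]
\centering
\begin{tikzpicture}
\begin{axis}[width=0.8\textwidth,height=7cm,axis lines=left,
 xmin=0,xmax=1.03,ymin=0,ymax=0.53,
 xlabel={approximation factor $a$},ylabel={error $D$},
 legend style={draw=none,font=\small},legend cell align=left,samples=60]
\addplot[red!70!black,thick,domain=0.5:1]{(1-x)/(2+3*x)};
\addlegendentry{exact threshold $D^*(a)$}
\addplot[blue,dash dot,thick,domain=0:1]{(1-x)/(3+3*x)};
\addlegendentry{algorithm of \cite{MP25}}
\addplot[green!50!black,dashed,thick,domain=0.5:1]{(1-x)/min(6*x,4)};
\addlegendentry{impossibility result of \cite{MP25}}
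\addplot[red!70!black,thick,domain=0.3334:0.5]{(1-x)/(2*(1+x+x/3))};
\addplot[red!70!black,thick,domain=0.25:0.3333]{(1-x)/(2*(1+x+x/4))};
\addplot[red!70!black,thick,domain=0.2:0.25]{(1-x)/(2*(1+x+x/5))};
\addplot[red!70!black,thick,domain=0.004:0.1999]{(1-x)/(2*(1+x+x/(floor(1/x)+1)))};
\end{axis}
\end{tikzpicture}
\caption{The largest tolerable error for two agents with additive, normalized valuations.}
\label{fig:main}
\end{figure}

\subsection{Further related work}

Online fair division was studied by Aleksandrov et al.~\cite{AAGW15} with food banks in mind. When total values are known, two agents can be guaranteed half of their maximin shares~\cite{ZBW23}, and envy-freeness up to one good~\cite{NPT26}. Within the framework of algorithms with predictions~\cite{LV21}, Banerjee et al.~\cite{BGGJ22} use predicted totals to approximate the Nash welfare for divisible goods.

Other kinds of prediction have also been considered for EFX. If each agent's multiset of values is known exactly, but not their order, then EFX is achievable for two agents, and no positive approximation is achievable for three~\cite{NPT26}. Neoh and Teh~\cite{NT26} study this model further, including under multiplicative noise. Chen~\cite{Che26} assumes that every value is predicted within a factor $E$, and shows that the best EFX factor is $\Theta(1/E^2)$. A total variation bound allows arbitrarily large relative errors on small goods, so these results do not determine the threshold studied here. To our knowledge, the bounds of~\cite{MP25} were the best available for it.

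\section{Preliminaries}\label{sec:prelim}

We write $X+g$ for $X\cup\{g\}$ and $X-g$ for $X\setminus\{g\}$.

\paragraph{The model}
We use the model of~\cite{MP25}. Each agent $i$ has a non-negative additive \emph{true valuation} $v_i$ on goods $g_1,\dots,g_T$, and a non-negative additive \emph{prediction} $p_i$ on goods $g_1,\dots,g_{T'}$. Both are \emph{normalized}, that is, they have total value $1$. The algorithm knows the predictions from the start, but need not know $T$. At time $t$ it learns $v_i(g_t)$ for every $i$, and assigns $g_t$ irrevocably to an agent. Algorithms are deterministic, so an adversary may choose values in response to earlier decisions.

Let $M:=\{g_1,\dots,g_{\max\{T,T'\}}\}$, and extend all valuations and predictions to $M$ by zeros. The \emph{error} of agent $i$ is
\[
d_i:=\frac12\sum_{g\in M}|p_i(g)-v_i(g)|=\max_{X\subseteq M}|p_i(X)-v_i(X)| .
\]

\paragraph{Approximate EFX}
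Fix $a\in(0,1]$. An allocation partitions the goods into bundles $A_i$, one per agent. Agent $i$ is \emph{satisfied} if $v_i(A_i)\ge a\cdot v_i(A_j-g)$ for every $j\ne i$ and every $g\in A_j$. The allocation is \emph{$a$-EFX} if all agents are satisfied.

Deleting a good that is worthless to everyone preserves $a$-EFX. Hence, when analysing an algorithm with $T<T'$, we may let the missing goods arrive with value zero. We thus assume that all of $M$ is allocated.

\section{Impossibility Results}\label{sec:lower}

We begin with the necessity of the bound in Theorem~\ref{thm:main}. Here we use that the integer $q$ of~\eqref{eq:threshold} satisfies $q>1/a$.

\begin{theorem}\label{thm:lower}
Let $a\in(0,1]$ and $D>D^*(a)$. No online algorithm guarantees an $a$-EFX allocation to two agents with additive, normalized valuations and errors at most $D$. This holds even if $T=T'=q+2$ is known, both agents have the same prediction, and all true values are positive.
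\end{theorem}

\begin{proof}
The expression $\frac{q(c-1)}{2(qc+q+1)}$ is continuous in $c$ and equals $D^*(a)$ at $c=1/a$. Choose $c\in(1/a,q)$ for which it is at most $D$. Scale all values so that their total is $S:=qc+q+1$. It then suffices to keep both errors at most $\Delta:=q(c-1)/2$. Let
\[
\beta:=c-\frac{\Delta}{q-1}=\frac{(q-2)c+q}{2(q-1)}
\qquad\text{and}\qquad
y:=\frac{q-c}{q-1},
\]
and note that $0<y<1\le\beta\le c$. We define the common prediction $p$, a valuation $u$, and valuations $w^t$ for $t\in\{2,\dots,q+1\}$, as follows.
\[
\begin{array}{c|ccccc}
 & g_1 & g_2 & g_3,\dots,g_t & g_{t+1},\dots,g_{q+1} & g_{q+2}\\ \hline
p & 1 & c & \beta & \beta & q+\Delta\\
u & 1 & 1 & 1 & 1 & qc\\
w^t & 1 & c & c & y & q+(q+1-t)(c-y)
\end{array}
\]
Each row has total $S$. The valuation $u$ exceeds $p$ only on the last good, by $qc-q-\Delta=\Delta$, so its error is $\Delta$. On the first $q+1$ goods, the total excess of $w^t$ over $p$ is at most $(q-1)(c-\beta)=\Delta$, and its total deficit is at most
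\[
(q-1)(\beta-y)=(q-1)c-\Delta-(q-c)=\Delta .
\]
The last good balances these two amounts, so the error of $w^t$ is the larger of them, and is at most $\Delta$.

The adversary presents $g_1$ with value $1$ to both agents. Call its recipient agent~1, and let $v_1=u$. The goods $g_2,\dots,g_{q+1}$ have value $c$ to agent~2 until she receives one of them. If the first one she receives is $g_t$, then $v_2=w^t$. If she receives none, then $v_2=w^{q+1}$. There are two cases.

(i) Agent 2 receives $g_{q+2}$ and some other good $g$. Then $v_1(A_1)\le q$ and $v_1(A_2-g)\ge qc$.

(ii) Otherwise, either $A_2\subseteq\{g_{q+2}\}$ and $v_2=w^{q+1}$, or $A_2\subseteq\{g_t,\dots,g_{q+1}\}$ and $v_2=w^t$. Since $w^{q+1}(g_{q+2})=q$ and $c+(q-1)y=q$, we have $v_2(A_2)\le q$ either way. Hence $v_2(A_1-g_1)\ge S-1-q=qc$.

As $q<a\cdot qc$, some agent is unsatisfied in each case.
\end{proof}

\begin{example}
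For $q=2$ and $c=3/2$, the prediction is $(2,3,2,5)/12$. The recipient of $g_1$ has valuation $(2,2,2,6)/12$. The other agent has valuation $(2,3,1,6)/12$ if she receives $g_2$, and $(2,3,3,4)/12$ if she does not. All errors equal $1/12$, and no outcome is better than $2/3$-EFX.
\end{example}

The next observation explains why we restrict attention to two agents.

\begin{proposition}\label{prop:three}
Let $n\ge3$, $a\in(0,1]$ and $D>0$. No online algorithm guarantees an $a$-EFX allocation to $n$ agents with additive, normalized valuations and errors at most $D$.
\end{proposition}

\begin{proof}
Choose $\varepsilon\in(0,D]$ with $\varepsilon<a\frac{1-\varepsilon}{n-2}$. Every agent predicts $n-2$ goods of value $\frac1{n-2}$. These goods arrive with value $\frac{1-\varepsilon}{n-2}$ to everyone, and are followed by goods of total value $\varepsilon$ to each agent. The errors equal $\varepsilon$.

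At least two agents receive none of the first $n-2$ goods, and they end with value at most $\varepsilon$. So, in an $a$-EFX allocation, each of those goods is alone in its bundle. The two remaining agents must then share the later goods in an $a$-EFX way, with only their total values known in advance. No algorithm guarantees this for any $a>0$ \cite[Theorem~4]{MP25}.
\end{proof}

Theorem~5 and Corollary~6 in the August 2025 version of~\cite{MP25} state a positive tolerance for every $n$. Their proof bounds the value of a bundle by twice its value without its least valuable good, which fails for singletons. By Proposition~\ref{prop:three}, those statements need a further assumption when $n\ge3$. Our proofs do not rely on them.

\section{Positive Results}\label{sec:upper}

We now show that the construction of Theorem~\ref{thm:lower} is optimal. Here we use that $q\ge2$ and $q-1\le1/a$.

\begin{theorem}\label{thm:upper}
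Let $a\in(0,1]$, and consider two agents with additive, normalized valuations. There is an online algorithm that, given $a$ and the predictions, outputs an $a$-EFX allocation whenever $d_1\le D^*(a)$ and $d_2\le\frac{1-a}{2(1+a)}$. The algorithm does not use the true values of agent~2.
\end{theorem}

Since $D^*(a)\le\frac{1-a}{2(1+a)}$, Theorems~\ref{thm:lower} and~\ref{thm:upper} together prove Theorem~\ref{thm:main}.

Throughout the proof, we let
\[
H:=\frac qa,\qquad S:=H+q+1,\qquad \mu:=\frac{H+q}2,\qquad \Delta:=\frac{H-q}2,\qquad \theta:=\frac a{1+a},
\]
and we scale all valuations and predictions to have total $S$. The two error bounds become $\Delta$ and $(\frac12-\theta)S$. We have
\begin{equation}\label{eq:facts}
\begin{gathered}
S=2\mu+1,\qquad \mu-\Delta=q,\qquad \mu+\Delta=H,\\
\theta S=q+\theta,\qquad q\theta\le1,\qquad H\ge q(q-1).
\end{gathered}
\end{equation}
We write $p$ and $v$ for $p_1$ and $v_1$, and $A$ and $B$ for the bundles of agents~1 and~2. A good is \emph{kept} if it is put in $A$, and \emph{passed} if it is put in $B$.

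If $p_2(B)\ge S/2$ at the end, then $v_2(B)\ge\theta S$. Hence $v_2(B)\ge a\,v_2(A)$, and agent~2 is satisfied. For agent~1, define the decreasing function
\[
\tau(m):=\theta(S-m)=q+\theta(1-m).
\]
Since $v(A)+v(B)=S$ at the end, for every $f\in B$ we have
\begin{equation}\label{eq:sat}
v(A)\ge a\,v(B-f)\quad\Longleftrightarrow\quad v(A)\ge\tau(v(f)).
\end{equation}
In particular, whether a proposed final bundle $B$ satisfies agent~1 can be decided as soon as the goods of $B$ have been seen.

\subsection{When the predictions alone suffice}

The first lemma combines offline cut-and-choose~\cite{PR20} with the perturbation argument of~\cite{MP25}.

\begin{lemma}\label{lem:fixed}
Suppose that some good $g$ has $p_2(g)\ge S/2$, or that some set $X$ has $p_2(X)\le S/2$ and $p(X)\ge\mu$. Then an allocation fixed in advance is $a$-EFX.
\end{lemma}

\begin{proof}
In the first case, $B=\{g\}$ satisfies both agents. In the second case, let $A$ maximize $p(A)$ subject to $p_2(A)\le S/2$, and let it be inclusion-maximal among the maximizers. All unpredicted goods lie in $A$, so this allocation can be followed without knowing $T$. Agent~2 is satisfied because $p_2(B)\ge S/2$.

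For $f\in B$, maximality gives $p_2(A+f)>S/2$. Thus $p_2(B-f)<S/2$, and so $p(B-f)\le p(A)$. Since $p(A)\ge\mu$ and $\mu-\Delta=a(\mu+\Delta)$,
\[
v(A)\ge p(A)-\Delta\ge a\,(p(A)+\Delta)\ge a\,v(B-f).\qedhere
\]
\end{proof}

\subsection{When the true values are needed}

From now on we assume that Lemma~\ref{lem:fixed} does not apply. Call a set $X$ \emph{winning} if $p_2(X)>S/2$, and \emph{losing} otherwise. A good is \emph{essential} if it belongs to an inclusion-minimal winning set. The next lemma shows that the winning sets form a constant-sum weighted majority game in the sense of von Neumann and Morgenstern~\cite{vNM44}, and that $p$ represents the same game with a margin. Part (d) is a standard property of such games.

\begin{lemma}\label{lem:game}
The following hold.
\begin{enumerate}[(a)]
\item Of any set and its complement, exactly one is winning. Any two winning sets intersect, and no singleton is winning.
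\item A losing set $X$ has $p(X)<\mu$ and $v(X)\le H$. A winning set $X$ has $p(X)>\mu+1$. In particular, if $X$ is winning and $p(Y)\ge p(X)$, then $Y$ is winning.
\item Every essential good $g$ has $p(g)>1$. A set is winning if and only if its essential goods form a winning set.
\item If $b$ is essential and $\ell\ne b$, then some minimal winning set contains $b$ and not $\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
As Lemma~\ref{lem:fixed} does not apply, no singleton is winning, and every losing set $X$ has $p(X)<\mu$. Hence $v(X)\le\mu+\Delta=H$. Two complementary sets cannot both be losing, since $2\mu<S$. Two disjoint sets cannot both be winning. So a winning set has $p(X)>S-\mu=\mu+1$. This proves (a) and (b).

Removing a good from a minimal winning set takes its $p$-value from above $\mu+1$ to below $\mu$, and every winning set contains a minimal one. This proves (c).

For (d), let $W_1\ni b$ be a minimal winning set. The complement of $W_1-b$ is winning, so it contains a minimal winning set $W_2$. By (a), $W_1\cap W_2=\{b\}$. At least one of $W_1,W_2$ avoids $\ell$.
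\end{proof}

We say that an allocation rule \emph{succeeds} if, at the end, $B$ is winning and agent~1 is satisfied. The allocation is then $a$-EFX. All our rules keep the inessential goods, which include the unpredicted ones. We denote by $b$ the first essential good to arrive.

We use two ways of certifying success. For a set $X$, let
\[
\delta(X):=\max\bigl(\{0\}\cup\{1-v(f):f\in X\}\bigr),
\]
so that $\tau(v(f))\le q+\theta\delta(X)$ for all $f\in X$. During a run, $A$ and $B$ denote the current bundles.

\begin{lemma}\label{lem:close}
Suppose that, at some time, $A$ is losing and $v(A)\ge q+\theta\delta(B)$. Then the following \emph{closing rule} succeeds: keep each later good $g$ if $A+g$ is losing, and pass it otherwise.
\end{lemma}

\begin{proof}
The bundle $A$ remains losing, so the final $B$ is winning. If $f$ was passed before the closing rule began, then $v(A)\ge\tau(v(f))$. If $f$ was passed afterwards, then $A+f$ is winning at the end. So $B-f$ is losing, and $a\,v(B-f)\le aH=q\le v(A)$.
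\end{proof}

\begin{lemma}\label{lem:count}
Suppose that the final bundle $B$ has at most $q$ goods, and let $m$ be the least of their values. If every good of $B$ has value at most $\tau(m)$, then agent~1 is satisfied.
\end{lemma}

\begin{proof}
By~\eqref{eq:facts}, $v(B)-m\le(q-1)\theta(S-m)\le(1-\theta)(S-m)$. Therefore $v(A)=(S-m)-(v(B)-m)\ge\tau(m)$, and~\eqref{eq:sat} applies.
\end{proof}

\subsubsection{A large minimal winning set}

Agent~1 may keep all but one good of a minimal winning set, and may choose the exception online. If the set is large, she either finds a cheap exception or collects enough value along the way.

\begin{lemma}\label{lem:large}
Let $W$ be a minimal winning set. Some rule succeeds in each of the following cases:
\begin{enumerate}[(i)]
\item $|W|\ge q+1$;
\item $|W|\ge3$, $b\in W$ and $v(b)>q-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $C$ be the set of essential goods outside $W$. It is losing, since it is disjoint from $W$. The rule passes the goods of $C$, and treats an arriving good $g\in W$ as follows.
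\begin{itemize}
\item If $v(g)>1+\theta\delta(B)$, keep $g$. If now $v(A)\ge q+\theta\delta(B)$, switch to the closing rule for all remaining goods.
\item If $v(g)\le1+\theta\delta(B)$, pass $g$. From then on, pass only the remaining goods of $C$.
\end{itemize}

Suppose that the second option is never used. In case (i), the switch occurs at the latest when the $q$-th good of $W$ is kept. In case (ii), $b$ is the first good of $W$, and the switch occurs at the latest when the second one is kept. In both cases, the essential goods of $A$ then form a proper subset of $W$. Hence $A$ is losing, and Lemma~\ref{lem:close} applies.

Suppose instead that the second option is used on $g$. The final bundle is $B=C+g$, which is winning because the essential goods of $A$ form the losing set $W-g$. Let $\delta:=\delta(C)$. Only goods of $C$ were passed before $g$, so $v(g)\le1+\theta\delta$.

We claim that $v(C)\le H-\delta$. For $\delta=0$, this is Lemma~\ref{lem:game}(b). Otherwise, some $f\in C$ has $v(f)=1-\delta$. Since $p(f)>1$,
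\[
v(C)\le p(C-f)+\Delta+v(f)<(\mu-1)+\Delta+(1-\delta)=H-\delta .
\]
As $\theta\le1/2$, it follows that
\[
v(A)\ge S-(H-\delta)-(1+\theta\delta)=q+(1-\theta)\delta\ge q+\theta\delta .
\]
So the inequalities in~\eqref{eq:sat} hold for every $f\in C$. They also hold for $f=g$, because $a\,v(C)\le aH=q$.
\end{proof}

\subsubsection{Only small minimal winning sets}

In the next three lemmas we assume that \emph{every minimal winning set has at most $q$ goods}. Let $\ell$ maximize $p$ among the essential goods other than $b$. Using Lemma~\ref{lem:game}(d), fix a minimal winning set $W$ with $b\in W$ and $\ell\notin W$. Note that $2\le|W|\le q$.

\begin{lemma}\label{lem:losingpair}
If $\{b,\ell\}$ is losing, then some rule succeeds.
\end{lemma}

\begin{proof}
The complement of $\{b,\ell\}$ contains a minimal winning set $W'$. If $v(b)\le1$, pass $b$ and let $F:=W-b+\ell$. If $v(b)>1$, keep $b$ and let $F:=W'+\ell$.

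The plan is to pass all goods of $F$ but one, and to keep every other later good. Whichever good of $F$ is kept, the resulting $B$ is $W$ or $W'$, possibly with one good other than $b$ replaced by $\ell$. It has at most $q$ goods, and it is winning by Lemma~\ref{lem:game}(b) and the choice of $\ell$.

When $g\in F$ arrives, test whether $v(A+g)\ge q+\theta\delta(B)$. If so, keep $g$ and switch to the closing rule. By the previous paragraph, $A$ is then disjoint from a winning set, so Lemma~\ref{lem:close} applies. If not, pass $g$, unless it is the last good of $F$, in which case keep it.

Suppose that no switch occurs, and let $m$ be the least value in the final $B$. If $m\le1$, then $\delta(B)=1-m$. Since $\delta(B)$ never decreases during the run, every passed good has value at most $q+\theta(1-m)=\tau(m)$, and Lemma~\ref{lem:count} applies. If $m>1$, then $b$ was kept, and $\delta(B)=0$ throughout. Every passed good then has value less than $q-v(b)<q-1$. Thus $v(B)\le q(q-1)\le H$, and $v(A)\ge q+1\ge\tau(m)$.
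\end{proof}

\begin{lemma}\label{lem:winningpair}
If $\{b,\ell\}$ is winning and $|W|\ge3$, then some rule succeeds.
\end{lemma}

\begin{proof}
No essential good precedes $b$, so the rule may be chosen after seeing $v(b)$. If $v(b)>q-1$, use Lemma~\ref{lem:large}(ii). Otherwise pass $b$, and keep all goods outside $W+\ell$.

Let $m$ be the least value in the current $B$. We maintain the invariant that every good of $B$ has value at most $\tau(m)$; in particular, $m\le\tau(m)$. This holds for $B=\{b\}$, because
\[
\tau(v(b))\ge\tau(q-1)=q-(q-2)\theta\ge q-1\ge v(b).
\]
Passing a good of value at most $\tau(m)$ preserves the invariant, since $\tau(m)$ can only increase. We pass the goods of $W$ that have value at most $\tau(m)$, until the first of the following events.

(i) \emph{$B=W$.} Keep $\ell$, and apply Lemma~\ref{lem:count}.

(ii) \emph{A good $g\in W$ with $v(g)>\tau(m)$ arrives.} Keep $g$, and keep all later goods except $\ell$. The final bundle $B+\ell$ contains $\{b,\ell\}$, so it is winning. It has at most $|W|\le q$ goods. If $v(\ell)<m$, the invariant is preserved, and Lemma~\ref{lem:count} applies. Otherwise its least value is still $m$, and $v(A)\ge v(g)>\tau(m)$.

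(iii) \emph{The good $\ell$ arrives while $B\ne W$.} Again $B+\ell$ is winning and has at most $q$ goods. If it satisfies agent~1 as a final bundle, pass $\ell$ and nothing further. If it does not, then Lemma~\ref{lem:count} shows that $v(\ell)>\tau(m)\ge m$. The least value in $B+\ell$ is therefore $m$, and~\eqref{eq:sat} gives $S-v(B+\ell)<\tau(m)$. So every good of $W$ still to come has value less than $\tau(m)$. Keep $\ell$ and pass these goods. The invariant is preserved, the final bundle is $W$, and Lemma~\ref{lem:count} applies.
\end{proof}

\begin{lemma}\label{lem:twopairs}
If $\{b,\ell\}$ is winning and $|W|=2$, then some rule succeeds.
\end{lemma}

\begin{proof}
Let $e,e'$ be the two goods of $W-b+\ell$, in order of arrival. Both $\{b,e\}$ and $\{b,e'\}$ are winning.

If $q=2$, then every minimal winning set is a pair. One of them avoids $b$, since $M-b$ is winning. It meets both $\{b,e\}$ and $\{b,e'\}$, so it is $\{e,e'\}$. A pair that meets all three of these pairs is one of them. Hence, for $q=2$, the essential goods are exactly $b,e,e'$.

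Let $\pi:=p(\ell)$, and define
\[
\sigma:=\begin{cases}\theta S,&\text{if } q\ge3,\\ a(\pi+\Delta),&\text{if } q=2.\end{cases}
\]
If $v(b)\ge\sigma$, keep $b$ and pass all other essential goods. Then $B$ is winning. For $q\ge3$, agent~1 is satisfied because $v(A)\ge\tau(0)$. For $q=2$, she is satisfied because $B=\{e,e'\}$ and each of these goods has value at most $\pi+\Delta$.

If $v(b)<\sigma$, pass $b$ and exactly one more good. This good is $e$ if the final bundle $\{b,e\}$ satisfies agent~1, and $e'$ otherwise. Suppose, for a contradiction, that neither choice satisfies her. Write $\{e,e'\}=\{f,f'\}$ with $v(f)\le v(f')$. Under $B=\{b,f\}$, agent~1 holds $f'$, so her value is at least $v(f)$. The violated condition must then be the comparison with $b$, that is,
\begin{equation}\label{eq:fail}
v(f)\le v(f')\le S-v(b)-v(f)<a\,v(b).
\end{equation}

If $q\ge3$, then $\theta\le1/3$, and~\eqref{eq:fail} gives $S<(1+2a)\,v(b)<3\theta S\le S$, a contradiction.

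If $q=2$, then~\eqref{eq:fail} gives $\pi-\Delta\le v(\ell)<a\,v(b)<a^2(\pi+\Delta)$, and so $(1-a^2)\pi<(1+a^2)\Delta$. On the other hand, $\Delta=\frac{1-a}a$, and $2\pi\ge p(\{e,e'\})>\mu+1=\frac{1+2a}a$. Since $a>1/2$,
\[
(1-a^2)\pi\ge\frac{(1+a)(1+2a)}2\,\Delta\ge(1+a^2)\Delta ,
\]
again a contradiction.
\end{proof}

\subsection{The complete algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Before any good arrives, the algorithm selects the first applicable item of the following list.
\begin{enumerate}
\item If Lemma~\ref{lem:fixed} applies, follow its allocation.
\item If some minimal winning set has more than $q$ goods, use Lemma~\ref{lem:large}(i).
\item If $\{b,\ell\}$ is losing, use Lemma~\ref{lem:losingpair}.
\item Otherwise, use Lemma~\ref{lem:winningpair} if $|W|\ge3$, and Lemma~\ref{lem:twopairs} if $|W|=2$.
\end{enumerate}
The selection depends only on $a$ and the predictions. Each rule additionally uses only the values of agent~1 seen so far, and ends with an $a$-EFX allocation.
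\end{proof}

The two theorems also cover a range of unequal accuracies, since the more accurate agent can be made the cutter.

\begin{corollary}\label{cor:unequal}
Let $a\in(0,1]$, and consider two agents with additive, normalized valuations and known error bounds $D_1,D_2\le\frac{1-a}{2(1+a)}$. An $a$-EFX allocation can be guaranteed if and only if $\min\{D_1,D_2\}\le D^*(a)$.
\end{corollary}

As stated, the algorithm solves a knapsack problem. The extra error allowed to agent~2 lets us round her prediction first, which makes this step efficient.

\begin{proposition}\label{prop:time}
If $a\in(0,1)$ and both errors are at most $D^*(a)$, then the guarantee of Theorem~\ref{thm:upper} can be achieved with $\mathrm{poly}\bigl(T',\frac1a,\frac1{1-a}\bigr)$ arithmetic operations of preprocessing, and $O(1)$ operations per arriving good.
\end{proposition}

\begin{proof}
In normalized units, the spare error of agent~2 is
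\[
\varepsilon:=\frac{1-a}{2(1+a)}-D^*(a)=\frac{1-a}{2(1+a)S},\qquad\text{where } S=O(1/a^2).
\]
Let $K:=\lceil T'/\varepsilon\rceil$, and round the prefix sums of $p_2$ down to multiples of $1/K$. This gives a normalized prediction within distance $\varepsilon$ of $p_2$, for which Theorem~\ref{thm:upper} still applies. Winning sets are now defined by integer weights $w$ of total $K$, so the following steps can be done by dynamic programming over subset sums.

The set $A$ of Lemma~\ref{lem:fixed} is a knapsack optimum, extended greedily. A good $g$ is essential exactly when some set of other goods has weight in $(K/2-w(g),K/2]$. A set is minimal winning exactly when its weight exceeds $K/2$, but no longer does so without its lightest good. Hence a largest minimal winning set is found by trying each good as the lightest one and tracking cardinalities.

A minimal winning set containing $b$ is obtained by greedy deletion from a witness that $b$ is essential. The sets $W$ and $W'$ are then also obtained by greedy deletion, following the proofs of Lemmas~\ref{lem:game}(d) and~\ref{lem:losingpair}. During the run, it suffices to maintain $v(A)$, $v(B)$, $w(A)$ and the least value in $B$.
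\end{proof}

\begin{example}
For $0.8$-EFX, the results of~\cite{MP25} place the largest tolerable error between $1/27$ and $1/20$. Its exact value is $1/22$. For $0.5$-EFX they show that error $1/9$ is tolerable, and give no upper bound below $1$. The exact value is $3/20$.
\end{example}

\section{Conclusions and open problems}

We have determined the total variation error that two additive agents can tolerate for each EFX factor. The same integer governs both sides of the result. The adversary needs $q>1/a$ in order to spread enough value over $q$ goods without any one of them satisfying an agent. The algorithm needs $q-1\le1/a$, so that passing $q$ goods of moderate value does no harm.

Several questions remain. Corollary~\ref{cor:unequal} does not cover the case in which one error exceeds $\frac{1-a}{2(1+a)}$; there, it may help to use the true values of both agents. Our algorithm is tuned to $a$, and we do not know whether one algorithm attains the whole curve without being told the accuracy. Finally, our adversary reacts to the decisions of the algorithm, so randomization may help against an adversary that fixes the values in advance.

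\end{document}
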